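# When Do Separately Grown Forests Inherit the Correlation of Their Outcomes? A Trichotomy for Greedy Centered Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

A joint confidence region for several treatment effects requires the correlation of their estimates. This paper determines that correlation when each outcome has its own forest. We study honest centered forests with slowly growing leaves. Their trees cut at midpoints and choose the coordinate by the sample CART criterion, except at a fixed fraction of random steps. At a generic point of a smooth model with $p\ge2$ covariates, there are three cases. If two effects depend locally on the same covariates, their estimates inherit the full conditional correlation of the responses. If one effect is locally constant and the other depends on all covariates, that correlation is multiplied by $\{8(p+2)/(p+4)^2\}^{(p-1)/4}$. In every other case the estimates are asymptotically independent, even when the responses are perfectly correlated. We also locate the weakest heterogeneity that destroys the correlation, and construct an ellipsoid that is valid in all cases for large enough subsamples. The proofs rest on a local limit theorem for the shape of a greedily grown leaf.

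**Keywords:** random forest, multiple outcomes, joint hypothesis testing, local limit theorem

## 1 Introduction

Joint inference on several treatment effects depends on how their estimates are correlated. Nareklishvili (2025) documents large errors from replacing a Wald ellipsoid with a sphere, and proposes a forest in which all outcomes share one partition. The obvious alternative needs only single-outcome software: grow one forest per outcome and combine the estimates afterwards. This paper asks whether those estimates are still correlated.

For kernel estimators with a common bandwidth, they inherit the conditional correlation of the responses. A forest, however, chooses its own neighborhood, and each outcome chooses differently. We show that the limiting correlation is decided by *which* covariates modify each effect near the point of interest. In a fixed model, the sizes of the slopes and the distribution of the noise do not affect the fraction that survives. That fraction is one when the two sets of covariates agree and zero when they differ, with a single exceptional pair of sets.

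The loss of correlation takes very little. Suppose one effect is locally constant, and each tree is trained on $n$ observations. A second effect that varies with only some of the covariates begins to decouple from it at slopes of size $n^{-1/2}\exp(c\sqrt{\log n})$. Consequently, two responses that differ on every observation by much less than a standard error can produce independent estimation errors.

The analysis follows a leaf through two phases. In the first, the signal directs the greedy splits to the relevant covariates. In the second, which occupies a positive fraction of the depth, the splits respond only to noise. We show that the second phase regenerates and has a universal diffusion constant. This yields a local limit theorem for the leaf's side lengths, and with it the exact asymptotic variances and covariances of the forests.

The results rely on several restrictions. The numbers of outcomes and covariates are fixed, responses are bounded, and the propensity score is known. Trees are honest and cut at midpoints, and the forest averages over all subsamples. The leaf size grows faster than every power of $\log N$ and more slowly than every power of $N$. Trees that also optimize the threshold are not covered.

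## 2 Related Literature

Wager and Athey (2018) and Athey et al. (2019) prove asymptotic normality of honest forests for one outcome. Ćevid et al. (2022), Näf et al. (2023) and Nareklishvili (2025) treat multivariate responses with a shared partition. Näf et al. show that the limiting covariance is then proportional to the conditional covariance of the response. Li (2020) shows, under stability conditions, that one forest gives asymptotically independent estimates at different points. We consider different forests at the same point.

Centered forests were introduced by Breiman (2004) and analyzed by Biau (2012). Klusowski (2021) finds the order of their variance from the overlap of two independent leaves, an identity that we reuse. Mayala et al. (2025) prove a central limit theorem with an explicit rate. In these variance calculations, coordinates are drawn with given probabilities. Mei et al. (2026) study the split counts and ensemble risk of the *population* CART rule, including the way it balances informative coordinates. Lin and Jeon (2006) observed that adaptive leaves are narrow in important directions, and Xu et al. (2026) study noise-driven splits.

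Our trees use the *sample* criterion down to the leaves, so the noise-driven splits enter the limit law. We are not aware of an earlier limit law for the shape of such leaves, or for the correlation between separately grown greedy forests. The smoothing step in our local limit theorem adapts the classical device of extracting an independent lattice component (Davis and McDonald, 1995).

## 3 The Effect of Separate Splitting on Confidence Regions

Suppose a training program affects earnings and hours worked, and one forest is fitted to each. Let $\zeta\in\mathbb R^d$ collect the estimation errors at a point $x$, each divided by its standard error. Let $R$ be the conditional correlation matrix of the responses at $x$. Two candidate regions are

$$\zeta^\top R^{-1}\zeta\le\chi^2_{d,1-\alpha}\quad\text{(ellipse)},\qquad \zeta^\top\zeta\le\chi^2_{d,1-\alpha}\quad\text{(sphere)}.$$

We will show that $\zeta$ converges to $\mathcal N(0,R\circ C)$, where $\circ$ is the entrywise product and $C$ measures the overlap of the forests' neighborhoods. Table 1 previews the answer for two outcomes.

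**Table 1:** Limiting correlation under the assumptions of Theorem 2.

| Forests | Covariates that modify the two effects near $x$ | Correlation | Correct region |
|---|---|---|---|
| Shared | any | $R_{12}$ | ellipse |
| Separate | the same set | $R_{12}$ | ellipse |
| Separate | none for one, all for the other | $\kappa_pR_{12}$ | intermediate |
| Separate | any other pair of sets | $0$ | sphere |

In the last row, it is the use of the correlation that invalidates the region.

**Proposition 1** (Size of the ellipse)**.** *Let $d=2$, $|R_{12}|<1$ and $\zeta\to\mathcal N(0,I_2)$ in distribution. The limiting noncoverage of the ellipse is at least*

$$2\Phi\Big(-\sqrt{(1-|R_{12}|)\,\chi^2_{2,1-\alpha}}\Big).$$

*Proof.* In the eigenbasis of $R$, the statistic converges to $g_1^2/(1+|R_{12}|)+g_2^2/(1-|R_{12}|)$ with independent standard normal $g_1,g_2$. Drop the first term. □

## 4 Centered Forests for Multiple Outcomes

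### 4.1 Setup and Identification Assumptions

We observe $N$ independent copies of $(X_i,W_i,Y_i)$, with covariates $X_i\in[0,1)^p$, a binary treatment $W_i$ and outcomes $Y_i\in\mathbb R^d$. The dimensions $p\ge2$ and $d$, and an interior point $x$, are fixed.

**Assumption 1** (Identification)**.** *Treatment is unconfounded and there is no interference. The propensity score $e(\cdot)$ is known and bounded away from zero and one.*

As in the transformed-outcome trees discussed by Athey and Imbens (2016), the response is

$$Z_i=Y_i\,\frac{W_i-e(X_i)}{e(X_i)(1-e(X_i))}.$$

Then $\theta(u)=\mathbb E[Z_i\mid X_i=u]$ is the vector of conditional average treatment effects. Put $\varepsilon_i=Z_i-\theta(X_i)$ and $\Sigma(u)=\operatorname{Var}(Z_i\mid X_i=u)$, and let $R$ be the correlation matrix of $\Sigma(x)$. The proofs use only $(X_i,Z_i)$, so they also cover regression with $Z_i=Y_i$.

### 4.2 A Single Outcome

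For $l\in\{0,1,\dots\}^p$, let $A_l$ be the half-open dyadic box that contains $x$ and has side lengths $2^{-l_1},\dots,2^{-l_p}$. We call $l$ its *shape*. We write $|l|=\sum_j|l_j|$, $\mathbf e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones. Inequalities and maxima ($\vee$) of vectors are coordinatewise.

A tree receives $s=2n$ observations. The first $n$ are used for training and the other $n$ for estimation. Cutting $A_l$ at the midpoint of coordinate $j$ produces $A_{l+\mathbf e_j}$ and its sibling. Let $n',n''$ be their training counts, and $\bar Z'_m,\bar Z''_m$ their training means for outcome $m$. Define

$$D_m(l,j)=\sqrt{\frac{n'n''}{n'+n''}}\,\big(\bar Z'_m-\bar Z''_m\big),\tag{1}$$

with value zero if a child is empty. Its square is the CART reduction in the sum of squares.

The branch containing $x$ starts at $l(0)=0$. At depth $t$ the tree draws $\xi_t\in\{0,1,\dots,p\}$. If $\xi_t\ge1$, it cuts coordinate $\xi_t$. If $\xi_t=0$, the step is *greedy*: it cuts the coordinate that maximizes $|D_m(l(t),j)|$, taking the smallest index in a tie. The leaf is $A_{l(L)}$.

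The prediction $T_m$ is the mean of $Z_{im}$ over the estimation observations in the leaf, or zero if there are none. The forest $F_m$ averages $T_m$ over $\xi$ and over all ordered subsamples of size $s$.

### 4.3 Multiple Outcomes

*Separate forests* apply this construction to each outcome. A *shared forest* uses one greedy rule for all outcomes, such as a Mahalanobis criterion computed from the training half.

In either case, let $\nu_m$ be the law of the leaf shape for outcome $m$, taken over the data and $\xi$. If $|l|=|l'|=L$, then $A_l\cap A_{l'}$ has volume $2^{-L}2^{-|l-l'|/2}$. The *overlap* of two forests and its normalized version are therefore

$$O_{mm'}=\sum_{l,l'}\nu_m(l)\,\nu_{m'}(l')\,2^{-|l-l'|/2},\qquad (C_N)_{mm'}=\frac{O_{mm'}}{\sqrt{O_{mm}O_{m'm'}}}.\tag{2}$$

The matrix $O$ is a Gram matrix, so $C_N$ is a correlation matrix.

## 5 Large Sample Properties

**Assumption 2** (Data Generating Process)**.** *The response is bounded. The covariate density $f$ and the diagonal entries of $\Sigma(\cdot)$ are bounded away from zero. The functions $f$, $\theta$ and $\Sigma$ are Lipschitz.*

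The distribution may change with $N$, provided that these bounds are uniform and $f(x)$ and $\Sigma(x)$ stay fixed. The matrix $\Sigma(x)$ may be singular.

**Assumption 3** (Subsample and Leaf Size)**.** *For some $\beta\in(0,1)$, $n=\lfloor N^\beta/2\rfloor$. The leaf size $k=n2^{-L}$ satisfies $\log k/\log\log N\to\infty$ and $\log k/\log N\to0$.*

In particular, $L\sim\log_2n$.

**Assumption 4** (Random Splits)**.** *The $\xi_t$ are independent of each other and of the data. For a fixed $\gamma\in(0,1)$, $\mathbb P(\xi_t=0)=1-\gamma$ and $\mathbb P(\xi_t=j)=\gamma/p$ for $j=1,\dots,p$.*

This implements the random-split condition of Wager and Athey (2018).

**Assumption 5** (Active Covariates)**.** *On a fixed neighborhood of $x$, $\theta_m$ equals a constant plus $\delta_mg_m$, where $\delta_m\in(0,1]$ may depend on $N$. The function $g_m$ is fixed and continuously differentiable. It depends only on the coordinates in a set $S_m$, and $\partial_jg_m(x)\ne0$ for every $j\in S_m$.*

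For a fixed, continuously differentiable $\theta$, this holds with $\delta_m=1$ on an open dense set of points. Indeed, it holds wherever each partial derivative is either nonzero or locally zero. For analytic $\theta$, it holds almost everywhere.

Define $\Lambda_m=\max\{0,\log_2(n\delta_m^2)\}$, with $\Lambda_m=0$ if $S_m=\emptyset$. Passing to a subsequence if necessary, we assume $\Lambda_m/L\to\lambda_m\in[0,1]$.

The first lemma reduces the problem to the overlap. Set

$$V_{mm'}=\frac{2^L\,\Sigma_{mm'}(x)\,O_{mm'}}{Nf(x)},\qquad c_\gamma=-\log_2\Big(1-\frac{3\gamma}{4p}\Big).$$

**Lemma 1.** *Let Assumptions 1–4 hold, and let the greedy steps follow any rules based on the training half. Along any subsequence on which $C_N\to C$,*

$$\Big(\frac{F_m-\mathbb EF_m}{\sqrt{V_{mm}}}\Big)_{m\le d}\xrightarrow{d}\mathcal N(0,R\circ C).$$

*If $\beta>1/(1+c_\gamma)$, then $\mathbb EF_m$ may be replaced by $\theta_m(x)$.*

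*Proof.* See Appendix A. □

For a shared forest all the $\nu_m$ coincide, so the limiting correlation is $R$. For separate forests we need $\nu_m$ at the resolution of single lattice points.

Let $P=I_p-\mathbf 1\mathbf 1^\top/p$. For a nonempty set $S$ of size $q$, and $\xi$ distributed as in Assumption 4, define

$$(y,w)=\begin{cases}(\mathbf e_\xi,\ 1),&\xi\notin S\cup\{0\},\\ (\mathbf 1_S/q,\ 1+2/q),&\xi\in S\cup\{0\}.\end{cases}$$

While the signal dominates, $y$ is the effective change of shape in one step. The variable $w$ is the corresponding fall in the binary logarithm of the squared signal-to-noise ratio. Put

$$\bar w_S=\mathbb Ew=1+\frac{2\gamma}p+\frac{2(1-\gamma)}q,\qquad \mu_S=\frac{P\,\mathbb Ey}{\bar w_S}=\frac{1-\gamma}{\bar w_S}\Big(\frac{\mathbf 1_S}q-\frac{\mathbf 1}p\Big),\qquad \Gamma_S=\frac{\operatorname{Cov}(Py-\mu_Sw)}{\bar w_S}.$$

Note that $\bar w_S\ge1+2/p$. For $S=\emptyset$, set $\mu_S=0$, $\Gamma_S=0$ and $\bar w_S=1$.

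**Lemma 2** (Shape of a greedy leaf)**.** *Let Assumptions 1–5 hold for separate forests. There is a constant $v>0$, depending only on $p$ and $\gamma$, such that $l\sim\nu_m$ satisfies*

$$\frac{Pl-\Lambda_m\mu_{S_m}}{\sqrt L}\xrightarrow{d}\mathcal N(0,\Omega_m),\qquad \Omega_m=\lambda_m\Gamma_{S_m}+\Big(1-\frac{\lambda_m}{\bar w_{S_m}}\Big)vP.\tag{3}$$

*Moreover, there are $c>0$ and a sequence $\eta_N$, smaller than every power of $1/L$, such that*

$$\Big|\mathbb E\exp\Big(\mathrm i\sum_{j<p}\omega_jl_j\Big)\Big|\le e^{-cL\|\omega\|^2}+\eta_N\qquad\text{for }\omega\in[-\pi,\pi]^{p-1}.\tag{4}$$

*Proof.* See Appendix B. □

The two terms of $\Omega_m$ come from the signal phase and the noise phase. The second makes $\Omega_m$ positive definite on $\mathbf 1^\perp$. All determinants and inverses below are taken on that hyperplane. Let

$$b_p=\sum_{z\in\mathbb Z^p,\ \mathbf 1^\top z=0}2^{-|z|/2},$$

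so that $b_2=3$ and $b_3=13$.

**Theorem 1** (Exact overlap)**.** *Let Assumptions 1–5 hold for separate forests. Put $\Delta=(\Lambda_m\mu_{S_m}-\Lambda_{m'}\mu_{S_{m'}})/\sqrt L$ and $\Omega=\Omega_m+\Omega_{m'}$. For all $m,m'$,*

$$L^{(p-1)/2}\,O_{mm'}=\frac{b_p\sqrt p}{\sqrt{\det(2\pi\Omega)}}\exp\Big(-\tfrac12\Delta^\top\Omega^{-1}\Delta\Big)+o(1).$$

*In particular,*

$$V_{mm}\sim\frac{\Sigma_{mm}(x)}{f(x)}\,\frac{b_p\sqrt p}{\sqrt{\det(4\pi\Omega_m)}}\,\frac{2^L}{N\,L^{(p-1)/2}}.$$

*Proof.* See Appendix C. □

For a fixed model, the constant $v$ cancels from the correlations.

**Theorem 2** (Trichotomy)**.** *Let Assumptions 1–5 hold for separate forests, with every $\delta_m=1$. Then the standardized errors in Lemma 1 converge to $\mathcal N(0,R\circ C)$, where*

$$C_{mm'}=\begin{cases}1,&S_m=S_{m'},\\[2pt] \kappa_p=\Big(\dfrac{8(p+2)}{(p+4)^2}\Big)^{(p-1)/4},&\{S_m,S_{m'}\}=\{\emptyset,\{1,\dots,p\}\},\\[6pt] 0,&\text{otherwise.}\end{cases}$$

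*Proof.* See Appendix C. □

Intuitively, a leaf's shape fluctuates on the scale $\sqrt L$. Changing a nonzero slope moves the typical shape by much less than this, whereas changing the active set moves it by order $L$. In the exceptional case, both typical leaves are cubes. One has been driven by noise over its whole depth and the other over a fraction $2/(p+2)$ of it, so their spreads differ.

Theorem 1 also describes the passage between the cases.

**Corollary 1** (Weak heterogeneity)**.** *Let Assumptions 1–5 hold for separate forests. Suppose that $S_1=\emptyset$, that $S_2$ is a nonempty proper subset of $\{1,\dots,p\}$, and that $\Lambda_2/\sqrt L\to a\in[0,\infty]$. Then*

$$(C_N)_{12}\to\exp\Big(-\frac{a^2\|\mu_{S_2}\|^2}{4v}\Big).$$

*Proof.* See Appendix C. □

For example, let $\theta_1$ be locally constant and let $Z_{i2}=Z_{i1}+n^{-1/2+\epsilon}X_{i1}$, with a small $\epsilon>0$. Then $R_{12}=1$, yet the two forests have asymptotically independent errors. If $\beta>1/2$ and $\epsilon$ is small enough, the two responses differ uniformly by a vanishing fraction of the standard error, which is $N^{-(1-\beta)/2+o(1)}$.

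Valid inference does not require knowing which case applies. Let $\hat\nu_m(l)$ be the fraction of trees in forest $m$ whose leaf at $x$ has shape $l$, and compute $\hat O$ from (2).

**Proposition 2** (Overlap ellipsoid)**.** *Let Assumptions 1–4 hold, with $\beta>1/(1+c_\gamma)$ and $\Sigma(x)$ invertible. Let $\hat f$ and $\hat\Sigma$ be consistent for $f(x)$ and $\Sigma(x)$, and put $\hat V=2^L(\hat\Sigma\circ\hat O)/(N\hat f)$. For separate or shared forests,*

$$(F-\theta(x))^\top\hat V^{-1}(F-\theta(x))\xrightarrow{d}\chi^2_d.$$

*Proof.* See Appendix D. □

## 6 Application

This section evaluates the limits in closed form and uses no data. Nareklishvili (2025) reports a correlation of 0.92 between two outcomes of the Pennsylvania reemployment experiment. Take $R_{12}=0.92$ as a benchmark, and suppose that separate forests are grown in the setting of Theorem 2, with $\beta>1/(1+c_\gamma)$.

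If the two effects have the same active covariates, the 95% ellipse is asymptotically exact. Now suppose that both effects are heterogeneous and one covariate modifies only one of them. The sphere becomes exact, while Proposition 1 shows that the ellipse misses the truth more than 48% of the time. The variance of the difference between the standardized estimates rises from 0.16 to 2.

In the exceptional case, $\kappa_p$ is approximately 0.97, 0.90, 0.69 and 0.20 for $p=2,3,5$ and $10$.

These limits are taken in the depth $L$, which is of order $\log N$, and we do not claim that they are close at a given sample size. The ellipsoid of Proposition 2 uses the realized overlap instead of its limit.

## 7 Conclusion

For greedy centered forests, the correlation between estimated effects depends on the partitions as much as on the responses. A shared partition preserves the correlation of the responses. In a fixed smooth model and at a generic point, separate partitions preserve all of it or none of it, apart from one explicit intermediate case. The overlap of the leaves supplies the correction needed for joint inference. It remains open whether the trichotomy holds for optimized thresholds or for leaves of bounded size.

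## A Lemma 1

Throughout the appendices, a sequence is *negligible* if it is $O(L^{-A})$ for every $A$. An event is *overwhelming* if its complement has negligible probability. Set

$$r=\lceil L^{1/4}\rceil,\qquad Q=A_{r\mathbf 1},\qquad f_l=\mathbb P(X_i\in A_l).$$

Negative powers of $k$ and of $2^r$ are negligible. So is a negligible sequence multiplied by a polynomial in $L$, which permits union bounds over shapes. On $Q$, the functions $f$ and $\Sigma$ differ negligibly from their values at $x$. The positive constants $c$ and $K$ may change between lines.

A U-statistic $F$ of order $s$, with kernel $h$ and Hájek projection $\mathring F$, satisfies

$$\operatorname{Var}F\le\frac sN\operatorname{Var}h,\qquad \mathbb E(F-\mathring F)^2\le\Big(\frac sN\Big)^2\operatorname{Var}h\tag{5}$$

(Hoeffding, 1948; Wager and Athey, 2018). A forest is such a statistic. Its kernel is the tree averaged over $\xi$ and over orderings of the subsample.

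*Proof of Lemma 1.* By the Cauchy–Schwarz inequality,

$$1\ge O_{mm}\ge\sum_l\nu_m(l)^2\ge(L+1)^{-p}.\tag{6}$$

Hence $V_{mm}=N^{\beta-1+o(1)}$.

Write $T_m=\theta_m(x)+T^\theta+T^\varepsilon$. Here $T^\varepsilon$ is the leaf average of the $\varepsilon_{im}$, taken to be zero for an empty leaf. Let $F^\theta$ and $F^\varepsilon$ be the corresponding forests.

Each $l_j(L)$ is at least a binomial variable with parameters $L$ and $\gamma/p$. Thus $\mathbb E4^{-l_j(L)}\le2^{-c_\gamma L}$, and the leaf lies in $Q$ with overwhelming probability. The leaf is empty with probability at most $e^{-ck}$, which is smaller than every power of $1/N$. The Lipschitz condition now gives

$$\mathbb E(T^\theta)^2\le N^{-\beta c_\gamma+o(1)}.$$

By (5), $\operatorname{Var}F^\theta=o(V_{mm})$. Since $\mathbb ET^\varepsilon=0$, the squared bias is at most $\mathbb E(T^\theta)^2$. This is $o(V_{mm})$ when $\beta c_\gamma>1-\beta$. Again by (5),

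$$\mathbb E(F^\varepsilon-\mathring F^\varepsilon)^2=O(N^{2\beta-2})=o(V_{mm}).$$

By honesty, $T^\varepsilon$ has mean zero given any training observation. A given observation belongs to the estimation half with probability $n/N$. Moreover,

$$\mathbb E\,\frac1{1+\mathrm{Bin}(n-1,f_l)}=\frac{1-(1-f_l)^n}{nf_l}.$$

It follows that

$$\mathring F^\varepsilon_m=\frac1N\sum_{i=1}^NH_m(X_i)\,\varepsilon_{im},\qquad H_m=\sum_l\nu_m(l)\,\frac{1-(1-f_l)^n}{f_l}\,1_{A_l}.$$

The covariance of two such sums is $N^{-1}\int H_mH_{m'}\Sigma_{mm'}f$. In this integral, a pair $l,l'\ge r\mathbf 1$ contributes

$$\nu_m(l)\,\nu_{m'}(l')\,2^L\,2^{-|l-l'|/2}\,\frac{\Sigma_{mm'}(x)+o(1)}{f(x)},$$

uniformly. All other pairs together contribute $2^L$ times a negligible quantity. By (6), the covariance is $V_{mm'}+o(\sqrt{V_{mm}V_{m'm'}})$.

Each summand of $\mathring F_m^\varepsilon$ is bounded by $K2^L/N=o(\sqrt{V_{mm}})$. The Lindeberg theorem completes the proof. □

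## B Lemma 2

We suppress the outcome index and write $\sigma^2=\Sigma_{mm}(x)$. Put

$$t_0=\lceil L^{1/3}\rceil,\qquad t_1=\Big\lfloor\frac{(p+1)L}{p+2}\Big\rfloor.$$

### B.1 The split statistics

Let $n_l$ be the training count in $A_l$. By the inequalities of Bernstein and Hoeffding, the following three events are overwhelming.

1. For every $l\in\{0,\dots,L+1\}^p$, we have $|n_l-nf_l|\le L\sqrt{nf_l\vee k}$.
2. For every $l\ge r\mathbf 1$ with $|l|<L$, every half of $A_l$ and every $j$, the sample mean of coordinate $j$ over that half differs from its center by a negligible multiple of $2^{-l_j}$.
3. Every coordinate occurs at least $r$ times among $\xi_0,\dots,\xi_{t_0-1}$.

Fix training covariates and values $\xi_0,\dots,\xi_{t_0-1}$ with these properties. All estimates below are uniform in this choice, so it suffices to prove the lemma conditionally.

By property 3, $l(t)\ge r\mathbf 1$ for $t\ge t_0$. Splits can therefore occur only at shapes in

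$$\mathcal L=\{l:|l|<t_0\}\cup\{l\ge r\mathbf 1:|l|<L\}.$$

By property 1, the halves and quadrants of these boxes have counts of order $n2^{-|l|}$. Inside $Q$, their counts equal $nf(x)$ times their volumes, up to a negligible relative error.

Write $D(l,j)=\bar D(l,j)+\sum_ia_i\varepsilon_i$, where $\bar D$ is the conditional mean. The coefficient vector $a=a(l,j)$ has unit length. Its entries on $A_l$ have size of order $n_l^{-1/2}$, with opposite signs on the two halves. Hoeffding's inequality shows that, with overwhelming probability,

$$|D(l,j)-\bar D(l,j)|\le L\qquad\text{for all }l\in\mathcal L\text{ and all }j.\tag{7}$$

For $j\ne j'$, both vectors $a(l,j)\pm a(l,j')$ have length bounded below. To see this, restrict each to a quadrant on which its two terms have the same sign. Their entries are $O(k^{-1/2})$, so the Berry–Esseen theorem gives

$$\mathbb P\big(|D(l,j)\pm D(l,j')|\le\eta\big)\le K(\eta+k^{-1/2}).$$

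Thus, for any prescribed negligible $\eta$, it is overwhelming that

$$\big||D(l,j)|-|D(l,j')|\big|>\eta\qquad\text{for all }l\in\mathcal L\text{ and }j\ne j'.\tag{8}$$

Finally, let $h_l=\max_{j\in S}2^{-l_j}$, with $h_l=0$ if $S=\emptyset$. Define the squared signal-to-noise ratio

$$\psi(l)=n\delta^22^{-|l|}h_l^2.$$

It is at least halved by every cut. On a box $A_l\subset Q$, the function $g$ differs from its tangent plane at $x$ by $o(h_l)$. Properties 1 and 2 then give, uniformly over $l\ge r\mathbf 1$ in $\mathcal L$,

$$|\bar D(l,j)|=\tfrac14\,\delta\sqrt{f(x)\,n2^{-|l|}}\,\Big(|\partial_jg(x)|\,2^{-l_j}+o(h_l)\Big).\tag{9}$$

### B.2 The signal phase

Let $\tau$ be the first $t\ge t_0$ with $\psi(l(t))\le2^{-r}$. We show that $\tau<t_1$ with overwhelming probability, and that

$$\frac\tau L\xrightarrow{p}\frac\lambda{\bar w_S},\qquad\frac{Pl(\tau)-\Lambda\mu_S}{\sqrt L}\xrightarrow{d}\mathcal N(0,\lambda\Gamma_S).\tag{10}$$

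If $S=\emptyset$, then $\tau=t_0$ and these claims are immediate. Suppose $q=|S|\ge1$.

Let $\tau_0$ be the first $t\ge t_0$ with $\psi(l(t))\le L^3$, or $L$ if there is none. Put $\underline l(t)=\min_{j\in S}l_j(t)$. For $t_0\le t<\tau_0$, equation (9) shows that the longest active side has $|\bar D|\ge c\sqrt\psi>cL^{3/2}$. By (7) and (9), there is a constant $c_0$ such that every greedy step in this range cuts a coordinate satisfying

$$j\in S\quad\text{and}\quad l_j(t)\le\underline l(t)+c_0.\tag{11}$$

*The active coordinates stay balanced.* Put $\epsilon_0=(1-\gamma)/(4p)$. By Hoeffding's inequality, the following event is overwhelming: in every time interval $I\subset[t_0,L)$, the number of occurrences of each value of $\xi$ is within $\epsilon_0|I|+L^{1/3}$ of its mean.

Fix $j\in S$ and $t\in[t_0,\tau_0]$. Let $t'$ be the last time in $[t_0,t]$ with $l_j(t')\le\underline l(t')+c_0$, or $t_0$ if there is none. Put $\mathcal E=\epsilon_0(t-t')+L^{1/3}$. By (11), coordinate $j$ receives at most one greedy cut during $[t',t)$. Hence

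$$l_j(t)\le\underline l(t')+t_0+c_0+1+\frac\gamma p(t-t')+\mathcal E.\tag{12}$$

Let $N_0\ge(1-\gamma)(t-t')-\mathcal E$ be the number of greedy steps in $[t',t)$. If $N_0>0$, some active coordinate receives at least $N_0/q$ of them. Let $t''$ be the time of its last one. Applying (11) at $t''$ gives

$$\underline l(t'')\ge\underline l(t')+\frac\gamma p(t''-t')-\mathcal E+\frac{N_0}q-1-c_0.$$

Adding the random cuts in $[t'',t)$ yields

$$\underline l(t)\ge\underline l(t')+\frac\gamma p(t-t')+\frac{N_0}q-2\mathcal E-1-c_0.$$

This bound also holds when $N_0=0$. Subtracting it from (12), we obtain

$$l_j(t)-\underline l(t)\le t_0+2c_0+2+4\mathcal E-\frac{1-\gamma}q(t-t')=O(L^{1/3}).$$

*The length of the phase.* Let $(y_u,w_u)$ be the pair defined by $\xi_u$. During $[t_0,\tau_0)$, inactive coordinates receive only random cuts. Together with the balance just proved, this gives, for $t_0\le t\le\tau_0$,

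$$l(t)=\sum_{t_0\le u<t}y_u+O(L^{1/3}),\qquad\log_2\psi(l(t))=\log_2(n\delta^2)-\sum_{t_0\le u<t}w_u+O(L^{1/3}).\tag{13}$$

With overwhelming probability, all these partial sums of $w_u$ are within $L^{2/3}$ of their means. If $\tau_0>t_0$, applying (13) at $\tau_0-1$ therefore gives

$$\tau_0\le\frac{\Lambda+o(L)}{\bar w_S}\le\Big(\frac p{p+2}+o(1)\Big)L.$$

In particular, $\psi(l(\tau_0))\le L^3$. Since $\psi$ is at least halved at each step, $\tau\le\tau_0+r+3\log_2L+1<t_1$.

If $\tau_0>t_0$, apply (13) at both $\tau_0-1$ and $\tau_0$. If $\tau_0=t_0$, note that $\Lambda\le3t_0+3\log_2L$. In either case,

$$\sum_{t_0\le u<\tau}w_u=\Lambda+O(L^{1/3}),\qquad Pl(\tau)-\Lambda\mu_S=\sum_{t_0\le u<\tau}(Py_u-\mu_Sw_u)+O(L^{1/3}).$$

The first relation gives the limit of $\tau/L$. The summands in the second are independent, identically distributed, bounded and centered. Kolmogorov's maximal inequality allows us to replace $\tau$ by $\lfloor\Lambda/\bar w_S\rfloor$ at a cost of $o_p(\sqrt L)$. The central limit theorem then proves (10).

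### B.3 Coupling with white noise

For $l\ge r\mathbf 1$ with $|l|\le L$, define

$$U_l=\frac1{\sigma\sqrt{f(x)\,n2^{-|l|}}}\sum_{i:\,X_i\in A_l}\varepsilon_i.$$

There are $M\le(L+1)^p$ such variables. Since $A_l\cap A_{l'}=A_{l\vee l'}$, property 1 implies that $\operatorname{Cov}(U_l,U_{l'})$ differs negligibly from $2^{-|l-l'|/2}$. The latter is the covariance of

$$G_l=2^{|l|/2}\,\mathcal W(A_l),$$

where $\mathcal W$ is Gaussian white noise on the unit cube.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let $\zeta_i$ be independent centered vectors in $\mathbb R^M$, and put $\Theta=M\eta^{-3}\sum_i\mathbb E\|\zeta_i\|^3$. Then $\sum_i\zeta_i$ can be coupled within distance $3\eta$ of a centered Gaussian vector with the same covariance, except with probability at most $K\Theta(1+|\log\Theta|/M)$. Here $K$ is universal.

For the vector $U$, we have $\|\zeta_i\|\le K\sqrt{M/k}$ and $\sum_i\mathbb E\|\zeta_i\|^2\le KM$. Taking $\eta=k^{-1/12}$ gives $\Theta\le KM^{5/2}k^{-1/4}$, which is negligible. We then correct the covariance using the operator-norm inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices.

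Thus, on an enlarged probability space, $\max_l|U_l-G_l|$ is negligible with overwhelming probability. The construction uses only the errors inside $Q$ and auxiliary randomness. Hence $\mathcal W$ is independent of $\xi$ and of the errors outside $Q$.

The noise part of (1) can be written as

$$\sqrt{\frac{n_l}{n'n''}}\sum_{X_i\in A_{l+\mathbf e_j}}\varepsilon_i-\sqrt{\frac{n'}{n''n_l}}\sum_{X_i\in A_l}\varepsilon_i.\tag{14}$$

Note that $A_l\cap Q=A_{l\vee r\mathbf 1}$. For $l\in\mathcal L$, the statistic $D(l,j)$ is therefore a function of the errors outside $Q$, plus a linear combination of $U_{l\vee r\mathbf 1}$ and $U_{(l+\mathbf e_j)\vee r\mathbf 1}$ with bounded coefficients. Let $D^*(l,j)$ be the result of replacing $U$ by $G$. With overwhelming probability, $D-D^*$ is uniformly negligible.

If in addition $l\ge r\mathbf 1$ and $\psi(l)\le2^{-r}$, then (9) shows that $\bar D(l,j)$ is negligible. It is overwhelming that $\max_l|U_l|\le L$. So by (14), $D(l,j)$ differs negligibly from $\sigma H(l,j)$, where

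$$H(l,j)=\sqrt2\,G_{l+\mathbf e_j}-G_l=2^{|l|/2}\big(2\,\mathcal W(A_{l+\mathbf e_j})-\mathcal W(A_l)\big).$$

Define a second path $l^*$ from the same $\xi$, as follows. Let $\tau^*$ be the first $t\ge t_0$ with $\psi(l^*(t))\le2^{-r}$, truncated at $t_1$. Greedy steps maximize $|D^*|$ before $\tau^*$ and $|H|$ from then on. This path can be continued indefinitely.

Choose $\eta$ in (8) larger than twice the approximation errors above. By induction on $t$, it is overwhelming that $\tau^*=\tau$ and $l^*(t)=l(t)$ for all $t\le L$. It therefore suffices to prove the lemma for $l^*$, which also satisfies (10).

### B.4 The noise phase

Divide the steps from $\tau^*$ onwards into blocks of length $p+1$. Call a block a *reset* if it has no greedy step and cuts every coordinate at least once. Blocks are resets independently, with a fixed positive probability.

*The path regenerates at the end of each reset.* Fix a possible history of the path and of $\xi$ that ends with a reset at shape $z$. Then $z\ge r\mathbf 1$, and every earlier greedy step was taken at a shape $l$ with $l+\mathbf 1\le z$. Whether this history occurs therefore depends only on the past values of $\xi$, the errors outside $Q$, and $\{G_l:l\le z\}$.

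The continuation depends only on the future values of $\xi$ and on $\{H(l,j):l\ge z\}$. Each of these $H(l,j)$ integrates $\mathcal W$ against a function that is supported on $A_z$ and has integral zero. Each indicator $1_{A_l}$ with $l\le z$ is constant on $A_z$. The two Gaussian families are thus orthogonal, and hence independent.

The covariance $2^{-|l-l'|/2}$ is invariant under shifts and permutations of coordinates. Ties have probability zero, because the $H(l,j)$ for fixed $l$ are independent standard normal variables. Consequently, the law of the continuation, measured from $z$, is free of the history and invariant under permutations of the coordinates. It depends only on $p$ and $\gamma$.

Call the segments between the ends of consecutive resets *cycles*. We have shown that they are independent and identically distributed, and independent of the history up to the end of the first reset. Let $\Xi_b$ be the change of shape over cycle $b$. Its length $|\Xi_b|$ is $p+1$ times a geometric variable. By permutation invariance,

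$$\mathbb E\,P\Xi_b=0,\qquad\operatorname{Cov}(P\Xi_b)=v\,\mathbb E|\Xi_b|\,P$$

for a constant $v=v(p,\gamma)$.

The last block of cycle $b$ contributes $\mathbf 1+\mathbf e_{J_b}$. The index $J_b$ is uniform on $\{1,\dots,p\}$ and independent of the earlier part of the cycle, including its length. In particular, $v>0$.

*Proof of (3).* Let $B$ be the number of cycles completed by time $L$. By (10) and the law of large numbers,

$$\frac BL\xrightarrow{p}b_*=\frac{1-\lambda/\bar w_S}{\mathbb E|\Xi_1|}.$$

The wait for the first reset and the last incomplete cycle have total length $O_p(\log L)$. Kolmogorov's maximal inequality gives

$$Pl^*(L)=Pl^*(\tau^*)+\sum_{b\le b_*L}P\Xi_b+o_p(\sqrt L).$$

The sum is independent of $l^*(\tau^*)$. After division by $\sqrt L$, it converges to $\mathcal N(0,(1-\lambda/\bar w_S)vP)$. Combining this with (10) proves (3).

*Proof of (4).* Since $\tau^*\le t_1$, a number of blocks proportional to $L$ is available before time $L$. Hence $B\ge cL$ with overwhelming probability.

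Condition on the history up to the end of the first reset, on all cycle lengths, on the parts of the cycles before their last blocks, and on cycle $B+1$. Then $l^*(L)$ is a fixed vector plus $\sum_{b\le B}\mathbf e_{J_b}$, and the $J_b$ remain independent and uniform. On $[-\pi,\pi]^{p-1}$,

$$\Big|\frac1p\Big(1+\sum_{j<p}e^{\mathrm i\omega_j}\Big)\Big|^2\le1-\frac2{p^2}\sum_{j<p}(1-\cos\omega_j)\le e^{-c\|\omega\|^2}.$$

Raising this bound to the power $B/2$ and averaging proves (4). □

## C Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Let $l\sim\nu_m$ and $l'\sim\nu_{m'}$ be independent. Their difference lies in the lattice $\{z\in\mathbb Z^p:\mathbf 1^\top z=0\}$. This lattice is parametrized by its first $p-1$ coordinates and has covolume $\sqrt p$ in $\mathbf 1^\perp$.

Apply Fourier inversion in those coordinates and rescale the frequency by $\sqrt L$. By (3), the centered characteristic function of $(l-l')/\sqrt L$ converges pointwise to that of $\mathcal N(0,\Omega)$. By (4), it is bounded by a fixed Gaussian function plus a negligible term. The negligible term is integrated over a region of volume $O(L^{(p-1)/2})$, so its contribution vanishes. Dominated convergence gives

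$$\sup_z\Big|L^{(p-1)/2}\,\mathbb P(l-l'=z)-\sqrt p\,\varphi_\Omega\big(z/\sqrt L-\Delta\big)\Big|\to0,$$

where $\varphi_\Omega$ is the $\mathcal N(0,\Omega)$ density on $\mathbf 1^\perp$.

Now multiply by the summable weights $2^{-|z|/2}$ and sum over $z$. Since $\varphi_\Omega$ is bounded and uniformly continuous,

$$L^{(p-1)/2}O_{mm'}=b_p\sqrt p\,\varphi_\Omega(\Delta)+o(1).$$

For $m=m'$ we have $\Delta=0$, which gives the variance formula. □

*Proof of Theorem 2.* By Theorem 1,

$$(C_N)_{mm'}=\frac{\det(2\Omega_m)^{1/4}\det(2\Omega_{m'})^{1/4}}{\det(\Omega_m+\Omega_{m'})^{1/2}}\exp\Big(-\tfrac12\Delta^\top(\Omega_m+\Omega_{m'})^{-1}\Delta\Big)+o(1).\tag{15}$$

With $\delta_m=1$, every nonempty $S_m$ has $\Lambda_m=\log_2n$ and $\lambda_m=1$.

If $S_m=S_{m'}$, then $\Delta=0$ and $\Omega_m=\Omega_{m'}$, so the limit is one.

For a nonempty proper subset $S$, the positive entries of $\mu_S$ are exactly those in $S$. For the empty set and the full set, $\mu_S=0$. Hence every pair of distinct sets other than the exceptional one has $\|\Delta\|\to\infty$, and the limit is zero.

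For the exceptional pair, $\Delta=0$. The empty set has covariance $vP$ in (3). The full set has $\Gamma_S=0$ and $\bar w_S=1+2/p$, so its covariance is $\rho vP$ with $\rho=2/(p+2)$. Then (15) converges to

$$\Big(\frac{2\sqrt\rho}{1+\rho}\Big)^{(p-1)/2}=\kappa_p.$$

Lemma 1 completes the proof. □

*Proof of Corollary 1.* If $a<\infty$, then $\lambda_2=0$, $\Omega_1=\Omega_2=vP$ and $\Delta\to-a\mu_{S_2}$. Substitute these values in (15). If $a=\infty$, then $\|\Delta\|\to\infty$, and (15) tends to zero along every subsequence on which $\Lambda_2/L$ converges. □

## D Proposition 2

*Proof.* Each $\hat\nu_m(l)$ is a U-statistic with mean $\nu_m(l)$ and a kernel taking values in $[0,1]$. By (5),

$$\sum_l\mathbb E|\hat\nu_m(l)-\nu_m(l)|\le(L+1)^p\sqrt{s/N},$$

which is negligible. Together with (6), this shows that $\hat V_{mm'}-V_{mm'}=o_p(\sqrt{V_{mm}V_{m'm'}})$.

Every subsequence has a further subsequence along which $C_N$ converges to a correlation matrix $C$. By the Schur product theorem, the smallest eigenvalue of $R\circ C$ is at least that of $R$, which is positive. Lemma 1 and Slutsky's theorem give the $\chi^2_d$ limit along this further subsequence, and hence along the whole sequence. □
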